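# A Short Proof of the Stability Condition for High-Mobility Full-Duplex Aloha Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— This letter gives a short, self-contained proof of the stability condition of Munari, Rossetto, Mähönen and Petrova for buffered full-duplex Aloha networks with ideal self-interference cancellation. High mobility is taken in its mean-field form. Below the threshold, the queues are bounded in probability from every initial state. They converge in distribution from the empty state, and from any state that keeps the interference statistics constant in time. At and above the threshold, one explicit initial state rules out a limit. We also show that the condition is not necessary if only the empty start is considered, and not sufficient if all starts must share one limit.

## I. INTRODUCTION

IN-BAND full-duplex (FD) radios let two terminals talk to each other at once, at the price of more interference for everybody else. For saturated Aloha networks, stochastic geometry has quantified this tradeoff [2], [3]. Munari *et al.* [1, Th. 1] brought buffers into the model, and stated that a highly mobile FD network is stable exactly when the arrival rate is below the service rate under saturation. Their proof takes the success probability from [2], [3] and the queueing argument from Stamatiou and Haenggi [4]. That argument belongs to the tradition of [5], [6] and is reused in [7, App. A]. It builds a dominant network in which idle nodes send dummy packets, applies Loynes' stability criterion [8] to it, and carries instability back by noting that the two networks are indistinguishable while no buffer empties. The last step is delicate, however: there are infinitely many buffers, and at the critical rate every dominant queue empties almost surely. This letter replaces it with a counting observation. If node $j$ starts with $j$ packets, at most $t$ buffers are empty at time $t$, and under high mobility finitely many nodes have no effect on the interference. The real network thus sees saturated interference forever, and the critical and supercritical rates are settled together. Unbounded initial backlogs were used earlier, through a more involved construction, for queues on grids [9, Th. 1.7]. For the direct part we keep from [4] the comparison with saturated interference, and combine it with two elementary devices: Kingman's inductive tail bound [10] and Loynes' reversal of the slot order [8], which was applied to infinite networks in [9]. The only results that the proof quotes are Euler's beta integral, the Poisson generating functional and the central limit theorem.

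## II. SYSTEM MODEL

We consider the network of [1]. Cluster centres form a Poisson point process (PPP) of intensity $\lambda>0$ on $\mathbb R^2$. A centre at $\mathbf u$ has its peer at $\mathbf u+\mathbf w$, where $\mathbf w$ has length $r$ and an independent uniform direction. Clusters are numbered by their initial distance from the origin, and cluster $i\ge1$ consists of nodes $2i-1$ and $2i$. Node $j$ holds $N_j(t)<\infty$ packets at the start of slot $t$, and $\mathbf N(t)=\{N_j(t)\}$ is the state of the system. Initial states are deterministic, and a node is called *busy* if its buffer is non-empty.

In each slot, a busy node transmits to its companion with probability $q\in(0,1]$. Afterwards, every node generates a packet with probability $a$. All nodes use the same power, and links undergo path loss with exponent $\alpha>2$ and independent unit-mean exponential power fading. Noise is neglected and self-interference cancellation (IC) is ideal, so that only other clusters interfere. A transmitted packet leaves its buffer if the signal to interference ratio (SIR) at the receiver exceeds $\theta>0$.

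Mobility follows the high-mobility random walk of [4], [11]. Jumps are so long that the new neighbours of a cluster are a fresh sample of the whole population. This sampling property underlies the thinning step in [1, Sec. III], and we take it as the definition of the model. For $m=1,2$, let

$$b_m=\limsup_{n\to\infty}\frac1n\,\#\{i\le n:\text{ cluster } i \text{ has at least } m \text{ busy nodes}\}, \tag{1}$$

and write $\mathbf b(t)$ for the value of $\mathbf b=(b_1,b_2)$ in state $\mathbf N(t)$. The upper limit only serves to define $\mathbf b$ for all states.

*High-mobility assumption:* In each slot, every cluster is surrounded by a new Poisson cluster process of intensity $\lambda$, drawn independently across clusters and slots. Each surrounding cluster carries an independent mark $U\sim\mathcal U(0,1)$. Its centre is busy if $U\le b_1(t)$, and its peer is busy if $U\le b_2(t)$.

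Treating a lone busy terminal as the centre costs no generality, since the swap $(\mathbf u,\mathbf w)\mapsto(\mathbf u+\mathbf w,-\mathbf w)$ preserves the law of a Poisson cluster process of this kind.

Let $A_j(t)$ indicate an arrival at node $j$. Let $S_j(t)$ indicate that its access draw is positive and that the SIR at its companion exceeds $\theta$, whether or not $j$ has a packet. Then

$$N_j(t+1)=\big(N_j(t)-S_j(t)\big)^++A_j(t). \tag{2}$$

*Remark 1:* Fix all the random draws of slot $t$. Longer queues can only increase $\mathbf b$, which can only add interferers and hence lower each $S_j(t)$. This has two consequences.

- We have $S_j(t)\ge S_j^*(t)$, where $S^*_j(t)$ is the value obtained from the same draws with $\mathbf b=(1,1)$. The pairs $(A_j(t),S_j^*(t))$ are i.i.d. over time, and each is independent of the current state $\mathbf N(t)$.
- We have $\mathbf N(t+1)=F_t(\mathbf N(t))$, where the random maps $F_t$ are i.i.d. and preserve the componentwise order.

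In [1], stability means that $\mathbf N(t)$ has a limiting distribution, and no initial state is named. For an irreducible aperiodic chain on a countable space none is needed, since a limit from one state, a common limit from all states and boundedness in probability are equivalent. With infinitely many queues these notions differ, and Sec. IV shows that either of the first two would make the theorem false. We therefore spell the definition out as follows.

*Definition:* The system is *stable* if $\mathbf N(t)$ has a limiting distribution when the buffers start empty, and every queue is bounded in probability from every initial state. Limits are meant jointly for each finite set of queues, and must be proper distributions.

## III. STABILITY REGION OF THE FD NETWORK

With $\ell(u,\varphi)=(u^2+r^2+2ru\cos\varphi)^{-\alpha/2}$, the constants of [1] are

$$
\begin{aligned}
\Omega_1&=\pi r^2\theta^{2/\alpha}\,\Gamma(1-2/\alpha)\,\Gamma(1+2/\alpha),\\
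\Omega_2&=\int_0^\infty 2u\left(\pi-\frac{1}{1+\theta r^\alpha u^{-\alpha}}\int_0^\pi\frac{d\varphi}{1+\theta r^\alpha\ell(u,\varphi)}\right)du .
\end{aligned}
$$

*Theorem 1:* The high-mobility FD network with ideal IC is stable, in the sense of Sec. II, if and only if

$$a<s^*:=q\,e^{-\lambda q\left(2\Omega_1+q(\Omega_2-2\Omega_1)\right)}. \tag{3}$$

When (3) fails, no queue has a limiting distribution from the initial state $N_j(0)=j$.

*Proof:* *1) Service probability.* This is the standard Rayleigh-fading computation, cf. [2]. Put $g(\mathbf x)=\theta r^\alpha/(\theta r^\alpha+\|\mathbf x\|^\alpha)$. Substituting $\|\mathbf x\|^2=r^2\theta^{2/\alpha}y$ and using the beta integral,

$$\int_{\mathbb R^2} g(\mathbf x)\,d\mathbf x=\pi r^2\theta^{2/\alpha}\int_0^\infty\frac{dy}{1+y^{\alpha/2}}=\Omega_1 .$$

Moreover, $\Omega_2$ is the integral $\int\mathbb E[1-(1-g(\mathbf u))(1-g(\mathbf u+\mathbf w))]\,d\mathbf u$ written in polar coordinates. Expanding the product gives

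$$\Delta:=\int_{\mathbb R^2}\mathbb E[g(\mathbf u)g(\mathbf u+\mathbf w)]\,d\mathbf u=2\Omega_1-\Omega_2 .$$

Place the receiver at the origin and take unit transmit power. Given the interference $\mathcal I$, exponential fading on the useful link makes the SIR exceed $\theta$ with probability $e^{-\theta r^\alpha\mathcal I}$. After averaging over its own fading and access draw, a busy interferer at $\mathbf x$ contributes to this quantity the factor $1-qg(\mathbf x)$. A cluster therefore contributes

$$h=\big(1-q\,\mathbf 1_{\{U\le b_1\}}\,g(\mathbf u)\big)\big(1-q\,\mathbf 1_{\{U\le b_2\}}\,g(\mathbf u+\mathbf w)\big).$$

For an independently marked PPP and $0\le h\le1$, the generating functional [11] reads $\mathbb E\prod h=\exp(-\lambda\int\mathbb E[1-h]\,d\mathbf u)$. Since $b_2\le b_1$, the probability that $S_j(t)=1$ given the state is

$$s(\mathbf b)=q\exp\big(-\lambda q\,[(b_1+b_2)\Omega_1-q\,b_2\Delta]\big). \tag{4}$$

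In particular, $\mathbb E S^*_j(t)=s(1,1)=s^*$, which lies in $(0,1)$.

*2) If $a<s^*$, every queue is bounded in probability.* Fix any initial state and any node, whose index we drop. The function $z\mapsto\mathbb E z^{A-S^*}$ equals $1$ at $z=1$, where its derivative is $a-s^*<0$. Hence $\mathbb E z^{A-S^*}\le1$ for some $z>1$. With $k=N(0)+1$, we claim that

$$\Pr\{N(t)\ge n\}\le z^{k-n}\qquad\text{for all } t\ge0,\ n\in\mathbb Z. \tag{5}$$

This is obvious if $t=0$ or $n\le k$. If $n>k$, then $n\ge2$, so $N(t+1)\ge n$ requires the positive part in (2) to be non-zero. It thus implies $N(t)\ge n-A(t)+S^*(t)$. By independence and induction on $t$,

$$\Pr\{N(t+1)\ge n\}\le z^{k-n}\,\mathbb E z^{A-S^*}\le z^{k-n}.$$

*3) If $a<s^*$, the empty start has a limit.* As the maps $F_t$ are i.i.d., $\mathbf N(t)=F_{t-1}\circ\dots\circ F_0(\mathbf 0)$ has the same law as

$$\mathbf M(t)=F_0\circ\dots\circ F_{t-1}(\mathbf 0).$$

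The maps preserve order and $F_t(\mathbf 0)\ge\mathbf 0$, so $\mathbf M(t+1)\ge\mathbf M(t)$. Every component of $\mathbf M(t)$ thus converges, and its limit is almost surely finite by (5). Hence $\mathbf N(t)$ converges in distribution.

*4) If $a\ge s^*$, the system is unstable.* Start from $N_j(0)=j$. A queue loses at most one packet per slot, so all nodes $j>t$ are busy at time $t$. By (1), $\mathbf b(t)=(1,1)$ for every $t$, that is, $S_j(t)=S_j^*(t)$. Then (2) gives

$$N_j(t)\ge\sum_{\tau<t}\big(A_j(\tau)-S_j^*(\tau)\big).$$

The summands are i.i.d. and bounded, with non-negative mean and positive variance. By the central limit theorem, $\liminf_{t}\Pr\{N_j(t)\ge n\}\ge1/2$ for every $n$. So $N_j(t)$ is not bounded in probability and has no limiting distribution. ∎

The analysis in [1] works under the premise that the SIRs at a node are i.i.d. over time [1, Rem. 1]. We did not use this premise, which fails during transients. In the regime it describes, the theorem holds with the existence of a limit as the sole requirement.

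*Corollary 1:* Consider the initial states for which $\mathbf b(t)=\mathbf b(0)$ almost surely for all $t$. The chain has a limiting distribution from each of them if and only if (3) holds.

*Proof:* The state of step 4 is of this kind, which proves necessity. Now assume (3), and run a copy of the system from empty buffers, with the same draws and with $\mathbf b$ frozen at $\mathbf b(0)$. Steps 2 and 3 apply to the copy, so it converges in distribution. While busy, an original queue has i.i.d. increments of negative mean, so it empties almost surely. Its copy lies below it, and the two agree from that slot on. ∎

## IV. A REFERENCE SCENARIO WITH EQUAL BACKLOGS

This section is not needed for Theorem 1. It clarifies the role of the initial state by letting all queues start with the same number of packets. A similar contrast between empty and arbitrary starts appears in the mean-field analysis of collision-channel Aloha by Bordenave *et al.* [12].

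*Remark 2:* From such a state, induction on $t$ and the strong law of large numbers show that the clusters are i.i.d. and that $\mathbf b(t)$ is almost surely deterministic. Each queue is thus served with probability $s_t=s(\mathbf b(t))$, independently of its past. Writing $\rho_t=\Pr\{N(t)>0\}$, we have $b_1(t)+b_2(t)=2\rho_t$, and hence $2\rho_t-1\le b_2(t)\le\rho_t$.

We first show that, away from the critical rate, instability does not require unbounded initial backlogs.

*Lemma 1:* If $a>s^*$ and all queues start with $k$ packets, with $k$ large enough, then every queue tends to infinity almost surely.

*Proof:* Fix $s'\in(s^*,a)$. By (4), there is $\varepsilon>0$ such that $s(\mathbf b)\le s'$ whenever $b_2\ge1-\varepsilon$. Since $a>s'$, we can choose $z\in(0,1)$ with $\gamma:=(1-a+az)(1-s'+s'/z)<1$. Take $k$ with $2z^k\le\varepsilon$. We claim that $\mathbb E z^{N(t)}\le z^k\gamma^t$, which is clear at $t=0$. If it holds at $t$, then $1-b_2(t)\le2\Pr\{N(t)=0\}\le\varepsilon$, so $s_t\le s'$. The inequality $N(t+1)\ge N(t)+A(t)-S(t)$ then gives the claim at $t+1$. Thus $\sum_t z^{N(t)}$ has finite mean, and $N(t)\to\infty$ almost surely. ∎

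For the empty start we use a standard fact. A Geo/Geo/1 queue with service probability $s'>a$ has a stationary law, under which it is busy with probability $a/s'$. By the monotonicity of (2), this law dominates a queue that starts empty and is served at least as fast. In particular,

$$s_\tau\ge s'>a\ \text{ for all }\tau<t\quad\Longrightarrow\quad\rho_t\le a/s'. \tag{6}$$

*Lemma 2:* If $a\le xe^{-2\lambda\Omega_1x}$ for some $x\in(0,q)$, the network started empty has a limiting distribution.

*Proof:* Put $s'=qe^{-2\lambda\Omega_1x}$, so that $a/s'\le x/q<1$. If $s_\tau\ge s'$ for all $\tau<t$, then $q\rho_t\le x$ by (6), and (4) gives $s_t\ge qe^{-2\lambda\Omega_1q\rho_t}\ge s'$. By induction, the queues are dominated by the stationary Geo/Geo/1 law at all times. Step 3 applies with this bound in place of (5). ∎

*Corollary 2:* Condition (3) is not necessary for a limit from the empty state. Nor is it sufficient for a limit common to all initial states.

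*Proof:* For the first claim, take $q=1$ with the parameters of [1, Fig. 1], namely $\alpha=4$, $\theta=2$, $r=1$, $\lambda=0.2$ and $a=0.13$. Here $\Omega_1=\pi^2/\sqrt2$, and the Cauchy–Schwarz inequality gives $\Delta\le\int g^2=\Omega_1/2$. Hence $s^*\le e^{-3\lambda\Omega_1/2}<0.124$, and (3) fails. Yet $x=1/(2\lambda\Omega_1)\approx0.358$ gives $xe^{-2\lambda\Omega_1x}>0.131$, so Lemma 2 applies.

For the second claim, let $0<a<s^*$. From $N_j(0)=j$, each queue is a Geo/Geo/1 system with service probability $s^*$, so its busy probability tends to $a/s^*$. From the empty state, (6) gives $b_2(t)\le a/s^*<1$. Since $g<1$ almost everywhere, we have $\Delta<\Omega_1$, and (4) yields $s_t\ge s':=s(1,a/s^*)>s^*$. A second use of (6) gives $\rho_t\le a/s'<a/s^*$ for all $t$, so the two limits differ. ∎

## V. RESULTS DISCUSSION

The proof of Theorem 1 separates geometry from queueing. The FD structure matters only through the number $s^*$, while steps 2–4 use the monotonicity of Remark 1 and the fact that finitely many empty buffers leave $\mathbf b$ unchanged. No external stability criterion or indistinguishability argument is needed, and the critical rate requires no separate treatment. The two queues of a cluster, whose receivers share the same interferers, are never assumed to be independent.

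Sec. IV also shows what the threshold means: (3) describes the arrival rates that the network can sustain after any initial backlog. A network that starts empty may carry more.

Two limits of scope should be kept in mind. First, the high-mobility assumption is our formalisation of the model of [1], and nothing is claimed for finite speeds. Second, for a non-empty initial state with time-varying $\mathbf b(t)$, we prove under (3) the uniform geometric bound (5), but not convergence in distribution.
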